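\documentclass{elsart1}
\usepackage{latexsym,amsmath,amssymb,amsfonts}

\def\RR{\mathbb R}
\def\bfb{\boldsymbol{b}}
\def\bfe{\boldsymbol{e}}
\def\bfr{\boldsymbol{r}}
\def\bfv{\boldsymbol{v}}
\def\bfw{\boldsymbol{w}}
\def\bfx{\boldsymbol{x}}
\def\bfy{\boldsymbol{y}}
\def\bfz{\boldsymbol{z}}
\def\bfo{\boldsymbol{0}}
\def\eps{\varepsilon}
\def\Ob{\overline\Omega}
\def\yu{\overline y}
\def\yl{\underline y}
\def\supp{\mathop{\rm supp}}
\def\dist{\mathop{\rm dist}\nolimits}
\def\proof{\noindent\underline{Proof}\quad}
\def\QED{~\mbox{$\Box$}\medskip}

\begin{document}
\begin{frontmatter}
\title{Scaling limit and iteration count of the active set method for
finite difference obstacle problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Newton-type (active set) iteration for the {\em obstacle
problem}, discretized on a cube by the standard difference Laplacian with
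stepsize $h$. We assume either a Lipschitz load and a $C^3$ obstacle
lying strictly below the Dirichlet data, or the data of the
elastic-plastic torsion problem on a square, and we add a constant $c$ to
the load. For all but countably many $c$, the iterates converge on the
time scale $t=kh$ to a {\em free boundary flow with a speed limit}. For
almost every $c$, the number $K_h$ of steps needed to reach the exact
discrete solution satisfies $hK_h\to\tau(c)$, where $\tau(c)$ is the
finite time at which the flow comes to rest. For the torsion problem we
identify $\tau(c)$ geometrically and show that
$|c|\tau(c)\to1+\frac2\pi\log(1+\sqrt2)$ as $c\to-\infty$. We also prove
that, for every symmetric nonsingular $M$-matrix, the iteration satisfies
exactly the Chebyshev bound of the conjugate gradient method, and that
this bound is sharp.
\end{abstract}
\end{frontmatter}

\section{Introduction}

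A discrete obstacle problem is commonly solved by guessing the coincidence
set, solving a linear system outside it, and correcting the guess from the
signs of the result. This procedure is known as Chandrasekaran's method
\cite{Ch}, as the primal-dual active set strategy \cite{HIK}, and as
Howard's algorithm \cite{BMZ}. Brugnano and Sestini \cite{BS} derived it as
a Newton-type iteration for a {\em piecewise linear system} (PLS) of the
kind introduced in \cite{BC}, and showed that it ends within $n$ steps,
where $n$ is the number of unknowns. They also pointed out that the
observed number of steps is far smaller. In their tests on the torsion
problem with load $c<0$, on an $N\times N$ grid, it is close to
$1.6\,N/|c|$. Our aim is to find the law behind such numbers.

Two recent lines of work come closest to this question. Papadopoulos and
Hinterm\"uller \cite{PH} report that the count doubles when the stepsize
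$h$ is halved, and that the error after $2k$ steps on the finer mesh
reproduces the error after $k$ steps on the coarser one. They prove that
nodes leave the obstacle only layer by layer. This limits the speed of the
iteration, but it does not force the iteration to advance. In the opposite
direction, Cui, Wei and Yang \cite{CWY} show, for PageRank matrices, that
an active set method reaches a given tolerance in a number of steps
proportional to the square root of the condition number, up to a
logarithmic factor; see also Zhou \cite{Zh}. For the Laplacian, an estimate
of this type gives $O(h^{-1}\log h^{-1})$ steps for a tolerance $h^m$. To
our knowledge, neither the removal of the logarithm, nor an asymptotic
constant in more than one dimension, nor a limit of the iterates has been
established.

Here we obtain all three, on a cube, for two classes of data: a Lipschitz
load with a $C^3$ obstacle strictly below the boundary values, and the
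torsion problem on the square. The limit of the iterates is the largest
family of subsolutions whose support spreads at speed at most one in the
$\ell^1$ norm. The number of steps, multiplied by $h$, tends to the time at
which this family reaches the solution. Both statements are generic with
respect to a constant $c$ added to the load. Convergence of the iterates is
proved for all but countably many $c$ (for the torsion problem, for every
$c<0$), and the law for exact termination for almost every $c$. The number
$1.6$ turns out to correspond to the large-load constant
$1+\frac2\pi\log(1+\sqrt2)=1.5611\dots$. For symmetric nonsingular
$M$-matrices we also find the exact form of the square root estimate.

The main difficulty is that the moving boundary need not advance by a full
layer at each step, and no regularity is known for it. We show that a ball
of released nodes can be translated at full speed, losing only $O(h^2)$ of
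its radius per step, and we cover any competing evolution by such balls.
The tools we borrow are the half-relaxed limits of Barles and Souganidis
\cite{BaSo}, Caffarelli's nondegeneracy and porosity arguments
\cite{Ca98}, and the suprema over balls of \cite{Ca87}, which Kim
\cite{Kim} applied to Hele-Shaw flow.

Section~\ref{prob} fixes the setting and Section~\ref{energy} contains the
matrix estimates. The limit flow is the subject of Section~\ref{flow}, and
the iteration count that of Section~\ref{count}. In Section~\ref{torsion}
we treat the torsion problem and compare the result with the tests of
\cite{BS}. Section~\ref{fine} lists what remains open.

\section{The obstacle problem and its PLS iteration}\label{prob}

Let $T\in\RR^{n\times n}$ be a symmetric nonsingular $M$-matrix, and let
$\bfy^*$ be the unique solution of
\begin{equation}\label{lcp}
T\bfy\ge\bfb,\qquad \bfy\ge\bfo,\qquad \bfy^T(T\bfy-\bfb)=0.
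\end{equation}
The iteration of \cite{BS} reads
\begin{equation}\label{iter}
P^0=O,\qquad (I-P^k+TP^k)\bfx^{k+1}=\bfb,\qquad k=0,1,\dots,
\end{equation}
where, for $k\ge1$, $P^k$ is the diagonal projection onto the indices in
$S^k=\{i:x^k_i\ge0\}$. We set $S^0=\emptyset$ and
$$\bfy^k=P^k\bfx^{k+1},\qquad \bfr^k=\bfb-T\bfy^k=(I-P^k)\bfx^{k+1}.$$
Thus $\bfy^k$ vanishes outside $S^k$, and $\bfr^k$ vanishes on $S^k$. The
stopping criterion of \cite{BS} amounts to $\bfr^k\le\bfo$, that is, to
$\bfy^k=\bfy^*$. We denote by $K$ the first such $k$; further steps leave
$\bfy^k$ unchanged. Finally, let
$$\bfz^j=\bfy^j-\bfy^{j-1},\qquad L_j=S^j\setminus S^{j-1},\qquad
\|\bfv\|_T^2=\bfv^TT\bfv.$$
The first assertion below is the monotonicity proved in \cite{BS}.

\begin{lem}\label{basic}
One has $\bfo\le\bfy^k\le\bfy^{k+1}\le\bfy^*$ and
$S^{k+1}=\{i:r^k_i\ge0\}\supset S^k$. The vectors $\bfz^j$ are mutually
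$T$-orthogonal and, for $j\ge1$,
\begin{align}
&T\bfz^j=\bfo\ \mbox{ on } S^{j-1},\qquad
T\bfz^j\le\bfo\ \mbox{ outside } S^j,\label{sign1}\\
&\bfo\le T\bfz^{j+1}=\bfr^j\le-T\bfz^j\ \mbox{ on } L_{j+1}.\label{sign2}
\end{align}
\end{lem}

\proof If $\bfy^k\ge\bfo$, the formula for $S^{k+1}$ follows from
$\bfx^{k+1}=\bfy^k+\bfr^k$. Then $\bfz^{k+1}$ is supported in $S^{k+1}$,
where $T\bfz^{k+1}=\bfr^k\ge\bfo$, so that $\bfz^{k+1}\ge\bfo$. By induction
the iterates increase, and they end at $\bfy^*$. We get (\ref{sign1}) from
$T\bfz^j=\bfr^{j-1}-\bfr^j$ and the sign of the off-diagonal entries of
$T$. Its first part gives the orthogonality. Finally, $\bfr^{j-1}<\bfo$ on
$L_{j+1}$, which yields (\ref{sign2}).\QED

We shall apply the iteration to the problem
\begin{equation}\label{cop}
\min\{-\Delta u-f-c,\ u-\psi\}=0\ \mbox{ in }\Omega=(0,1)^d,\qquad
u=g\ \mbox{ on }\partial\Omega,
\end{equation}
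where $c$ is a constant. Whenever (\ref{cop}) is considered, one of the
following hypotheses is in force. Each also defines a set $\Gamma$.
\begin{description}
\item[D1: ] $f$ is Lipschitz, $\psi\in C^3(\Ob)$, $g$ is continuous,
$g>\psi$ on $\partial\Omega$, and $c\in\RR$. Here $\Gamma=\partial\Omega$.
\item[D2: ] $d=2$, $f=0$, $g=0$, $\psi=-\dist(\cdot,\partial\Omega)$, and
$c<0$. Here $\Gamma$ is the union of the two closed diagonals of the square.
\end{description}
Case {\bf D2} is the torsion problem. In that case we use the coordinates
\begin{equation}\label{pq}
p=x_1-x_2,\qquad q=x_1+x_2-1,\qquad\mbox{in which}\quad
\psi=\tfrac12(|p|+|q|-1).
\end{equation}

Let $h=1/(N+1)$, let $\Delta_h$ be the $(2d+1)$-point Laplacian, and let
$T$ be the matrix of $-\Delta_h$ on the $n=N^d$ interior nodes. The discrete
problem for $u-\psi$ has the form (\ref{lcp}). We regard its solution
$y_h^*$ and the iterates $y^k$ as grid functions, equal to $g-\psi$ at the
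boundary nodes, and we write $K_h$ for $K$. The residual is
$\Delta_hy^k+b_h$, where $b_h=f+c+\Delta_h\psi$.

The function $b_c=f+c+\Delta\psi$, defined outside $\Gamma$, has a
Lipschitz extension to $\Ob$. At the interior nodes,
\begin{equation}\label{bh}
b_h\ge b_c-Ch\ \mbox{ everywhere},\qquad
|b_h-b_c|\le Ch\ \mbox{ outside }\Gamma.
\end{equation}
Here and below $C$ denotes constants that may depend on the data, but not
on $h$ or $k$. We fix $\Lambda\ge1$ such that $b_h,b_c\ge-\Lambda$. Open
Euclidean balls are denoted by $B_r(x)$, with $B_r=B_r(0)$, and $Q$ is the
closed unit ball of the $\ell^1$ norm.

Differential inequalities are meant in the viscosity sense. We call $w$ a
{\em subsolution} if it is upper semicontinuous and nonnegative on $\Ob$,
$w\le g-\psi$ on $\partial\Omega$, and $-\Delta(w+\psi)\le f+c$ at the points
of $\Omega$ where $w>0$. We use two standard facts \cite{BaSo,CIL}.
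\begin{description}
\item[F1: ] Problem (\ref{cop}) has a unique solution $u\in C(\Ob)$. Every
subsolution lies below $y^*=u-\psi$, and $y^*_h\to y^*$ uniformly.
\item[F2: ] Let $v_1$ be upper and $v_2$ lower semicontinuous, with
$-\Delta v_1\le f_1$ and $-\Delta v_2\ge f_2$ near $\hat x$, where $f_1<f_2$
are continuous. Then $v_1-v_2$ has no local maximum at $\hat x$. The
inequality for $v_1$ is needed only at those $x$ for which $(x,v_1(x))$ is
close to $(\hat x,v_1(\hat x))$.
\end{description}
The last clause holds because doubling of variables tests no other points.
It allows us to apply {\bf F2} to a subsolution wherever it is positive.

\section{Energy estimates for the Newton-type iteration}\label{energy}

In this section $T$ is any symmetric nonsingular $M$-matrix, and
$$E_k=\|\bfy^*-\bfy^k\|_T^2=\sum_{j>k}\|\bfz^j\|_T^2 .$$
Our first estimate is akin to the comparison of consecutive blocks of steps
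in \cite[Lemma 5.7]{CWY}. For us it is essential that its last factor
involves only the indices not yet released.

\begin{lem}\label{tail}
For all $k\ge0$,
$$\sum_{j>k}E_j\le\big(\|T\|_2\,E_k\big)^{1/2}
\Big(\sum_{i\notin S^k}(y_i^*)^2\Big)^{1/2}.$$
\end{lem}

\proof The vector $\bfy^*-\bfy^j$ is supported in the support of $\bfy^*$,
where $T\bfy^*=\bfb$. Hence $E_j=(\bfy^*-\bfy^j)^T\bfr^j=(\bfy^*)^T\bfr^j$.
The residual $\bfr^j$ can be positive only on $L_{j+1}$, so (\ref{sign2})
gives
$$E_j\le\|T\bfz^j\|_2\Big(\sum_{i\in L_{j+1}}(y_i^*)^2\Big)^{1/2}.$$
Now sum over $j>k$, and use the Cauchy--Schwarz inequality together with
$\|T\bfz^j\|_2^2\le\|T\|_2\|\bfz^j\|_T^2$.\QED

The same sign relations determine the worst case of the iteration exactly.
Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$.

\begin{thm}\label{cheb}
Let $T$ be a symmetric nonsingular $M$-matrix with spectral condition
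number $\kappa>1$. Then, for every $\bfb$ and every $k\ge1$,
\begin{equation}\label{cg}
\|\bfy^*-\bfy^k\|_T\le
\frac{\|\bfy^*\|_T}{\mathcal T_k\big(\frac{\kappa+1}{\kappa-1}\big)}.
\end{equation}
For no pair $(k,\kappa)$ can the constant be lowered.
\end{thm}

\proof Write $\sigma=\kappa^{-1/2}=\tanh a$. In this proof only, redefine
$\bfz^{k+1}=\bfy^*-\bfy^k$. This vector is nonnegative and $T$-orthogonal to
$\bfz^1,\dots,\bfz^k$, and $T\bfz^{k+1}=\bfr^k$ on the support of $\bfy^*$.
Set
\begin{align*}
\alpha_j&=\sinh((2j-1)a),&\beta_j&=\cosh((2j-1)a),\qquad 1\le j\le k,\\
\alpha_{k+1}&=\sinh(2ka)\cosh a,&\beta_{k+1}&=\sinh(2ka)\sinh a .
\end{align*}
The addition formulas give
\begin{equation}\label{weights}
\alpha_1-\sigma\beta_1=0,\qquad
\alpha_j-\sigma\beta_j=\alpha_{j-1}+\sigma\beta_{j-1}>0,\quad 2\le j\le k+1.
\end{equation}
Let $\bfv=\sum_{j\le k+1}\alpha_j\bfz^j\ge\bfo$ and
$\bfw=\sum_{j\le k+1}(-1)^j\beta_j\bfz^j$. We claim that
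$(T\bfv)_i\le\sigma|(T\bfw)_i|$ whenever $y_i^*>0$. If $i\notin S^{k+1}$,
then $(T\bfv)_i\le0$. If $i\in L_m$ with $m\le k+1$, then
$$(T\bfv)_i-(-1)^m\sigma(T\bfw)_i=
\sum_{j\le m}\big(\alpha_j-(-1)^{m-j}\sigma\beta_j\big)(T\bfz^j)_i .$$
For $m=1$ this is zero. For $m\ge2$, the terms with $j\le m-2$ are
nonpositive by (\ref{sign1}). The last two terms have the same coefficient,
by (\ref{weights}), and their sum is nonpositive by (\ref{sign2}). This
proves the claim.

Since $\bfv$ vanishes wherever $\bfy^*$ does,
$$\|\bfv\|_T^2\le\sigma\|\bfv\|_2\|T\bfw\|_2\le\|\bfv\|_T\|\bfw\|_T .$$
By orthogonality, $\sum_j(\alpha_j^2-\beta_j^2)\|\bfz^j\|_T^2\le0$, that is,
$\sinh^2(2ka)E_k\le E_0-E_k$. This is (\ref{cg}), because
$\cosh2a=(\kappa+1)/(\kappa-1)$.

As for sharpness, for given $k$ and $\kappa$ there is a positive definite
system of order $k+1$ on which the $k$th conjugate gradient iterate attains
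the Chebyshev bound \cite{Gr}. In the Lanczos basis, with suitable signs,
its matrix $T$ is tridiagonal with negative codiagonal entries, and its
right-hand side may be taken to be $\bfe_1$. Choose
$\bfb=\bfe_1-\eps(1,\dots,1)^T$. For small $\eps>0$ one has
$S^j=\{1,\dots,j\}$ for $j\le k+1$. As $\eps\to0$, therefore, $\bfy^*$ tends
to $T^{-1}\bfe_1$ and $\bfy^k$ to the $k$th conjugate gradient iterate.\QED

\begin{rem}
An implicit Euler step for the parabolic obstacle problem has the matrix
$I-\Delta t\,\Delta_h$. Thus (\ref{cg}) holds at each time step, for
arbitrary data, with $\kappa\le1+4d\,\Delta t/h^2$.
\end{rem}

\section{The limit flow}\label{flow}

Let $\Sigma_c=\Gamma\cup\{b_c\ge0\}$. This compact set is where the release
of nodes begins. Given a family $(w_t)_{t>0}$ of subsolutions, put
$F_0=\Sigma_c$ and $F_t=\Sigma_c\cup\supp w_t$. We call the family
{\em admissible} if
\begin{equation}\label{speed}
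F_t\subset F_s+(t-s)Q,\qquad 0\le s<t.
\end{equation}
Let $W_t=W_t^c$ be the upper semicontinuous envelope of the supremum of
$w_t$ over all admissible families. By {\bf F1}, $W_t\le y^*$. The
subsolution property and (\ref{speed}) both pass to this envelope, so
$(W_t)$ is the largest admissible family. An admissible family stays
admissible if it is delayed in time (starting with zero), or if $c$ is
increased. Hence $W_t^c$ is nondecreasing in $t$ and in $c$. We define
\begin{equation}\label{tau}
\tau(c)=\inf\{t>0:\ W_t^c=y^*\ \mbox{a.e.}\}.
\end{equation}
Denoting the $\ell^1$ distance by $\dist_1$, we have from (\ref{speed})
\begin{equation}\label{taulow}
\tau(c)\ge\max_{x\in\supp y^*}\dist_1(x,\Sigma_c).
\end{equation}

Formally, the boundary of $\{W_t>0\}$, with unit normal $\nu$, advances with
normal velocity $\|\nu\|_\infty$ where $\nabla W_t\ne0$, and may be slower
where $\nabla W_t=0$. This description will not be used.

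We shall compare $W_t$ with the half-relaxed limits
$$\yu_t(x)=\limsup_{h\to0,\ x_h\to x}y^{\lfloor t/h\rfloor}(x_h),\qquad
\yl_t(x)=\liminf_{h\to0,\ x_h\to x}y^{\lfloor t/h\rfloor}(x_h).$$

\subsection{The upper limit}

We need the discrete form of the usual nondegeneracy property.

\begin{lem}\label{nondeg}
Let $y^k(x)>0$ at an interior node $x$. Suppose that $b_h\le-a<0$ at the
interior nodes of $B_r(x)$, and that $y^k=0$ at the boundary nodes in
$B_r(x)$, if any. Then $y^k\ge ar^2/(2d)$ at some node of $B_{r+h}(x)$.
\end{lem}

\proof The function $y^k-a|\cdot-x|^2/(2d)$ is positive at $x$, and it is
discretely subharmonic on the set of nodes of $B_r(x)$ where $y^k>0$. It is
therefore positive at some outer neighbour of this set. Such a node cannot
lie in $B_r(x)$.\QED

\begin{lem}\label{upper}
The family $(\yu_t)$ is admissible. In particular, $\yu_t\le W_t$.
\end{lem}

\proof We have $\yu_t\le y^*$, and $\Delta_hy^k+b_h=0$ at the interior nodes
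where $y^k>0$. The consistency argument of \cite{BaSo} then shows that
$\yu_t$ is a subsolution.

At a node of $L_{k+1}$, $k\ge1$, the residual was negative at step $0$ and is
nonnegative at step $k$. Hence $y^k>0$ at one of its interior neighbours.
It follows that, for $1\le j\le k$,
$$S^k\subset S^j+(k-j)hQ,\qquad S^j\subset S^1\cup\big(\{y^j>0\}+hQ\big).$$
By (\ref{bh}), all limit points of $S^1$, as $h\to0$, belong to $\Sigma_c$.
By Lemma~\ref{nondeg}, applied in arbitrarily small balls, a limit point of
$\{y^{\lfloor s/h\rfloor}>0\}$ outside $\Sigma_c$ belongs to $\supp\yu_s$.
Taking $k=\lfloor t/h\rfloor$ and $j=\max\{1,\lfloor s/h\rfloor\}$, we obtain
(\ref{speed}).\QED

\subsection{The lower limit}

Let $O_t$ be the open set of points of $\Omega$ having a neighbourhood whose
nodes all belong to $S^{\lfloor t/h\rfloor}$ for all small $h$. Both $O_t$
and the lower semicontinuous function $\yl_t\ge0$ are nondecreasing in $t$.
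Moreover, $\Omega\cap\{\yl_t>0\}\subset O_t$ and, by consistency,
\begin{equation}\label{super}
-\Delta(\yl_t+\psi)\ge f+c\qquad\mbox{in }O_t.
\end{equation}
The next lemma is the source of motion at full speed.

\begin{lem}\label{ball}
Let $M=\Lambda e^{16d}$. Suppose that $\overline{B_{2r}(z)}\subset\Omega$,
$B_r(z)\subset O_t$, and $\yl_t>Mr^2$ on $\overline{B_{r/2}(z)}$. Then
$$B_r(z)+sQ\subset O_{t+s},\qquad 0\le s\le r/5.$$
\end{lem}

\proof Fix $\xi\in Q$ and $r_0\in(r/2,r)$. Put $k=\lfloor t/h\rfloor$,
$z_j=z+jh\xi$ and $r_j^2=r_0^2-2jh^2$. We show by induction that, for small
$h$ and $jh\le r/4$, all nodes of $B_{r_j}(z_j)$ belong to $S^{k+j}$. For
$j=0$ this follows from the hypothesis, by compactness. Assume it for $j$,
let $\lambda=16d$, and set
$$\phi(x)=Mr^2\big(e^{-\lambda|x-z_j|^2/r^2}-e^{-\lambda r_j^2/r^2}\big).$$
For $r/4\le|x-z_j|\le r$ one computes $\Delta\phi\ge32d^2\Lambda$, so
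$\Delta_h\phi+b_h\ge0$ there for small $h$. On
$B_{r/4}(z_j)\subset B_{r/2}(z)$ we have $\phi\le Mr^2\le y^k\le y^{k+j}$,
while $\phi\le0$ outside $B_{r_j}(z_j)$. The discrete maximum principle gives
\begin{equation}\label{hopf}
y^{k+j}(x)\ge\phi(x)\ge\Lambda\big(r_j^2-|x-z_j|^2\big),
\qquad x\in B_{r_j}(z_j).
\end{equation}
Write $\xi=\sum_e\theta_e\,e$ as a convex combination of the $2d$ signed
coordinate vectors. For a node $x\in B_{r_{j+1}}(z_{j+1})$,
$$\sum_e\theta_e|x-he-z_j|^2=|x-z_{j+1}|^2+h^2(1-|\xi|^2)<r_j^2-h^2 .$$
By (\ref{hopf}), $y^{k+j}\ge\Lambda h^2$ at some neighbour $x-he$ of $x$.
If $x$ is not already in $S^{k+j}$, its residual is then nonnegative. In
either case $x\in S^{k+j+1}$, and the induction is complete.

For $j=\lfloor(t+s)/h\rfloor-k$ we have $z_j\to z+s\xi$ and $r_j\to r_0$ as
$h\to0$. Since $r_0$ can be taken arbitrarily close to $r$, the lemma
follows.\QED

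We must also check that the release starts at once near $\Gamma$.

\begin{lem}\label{start}
For every $t>0$, one has $\yl_t\ge g-\psi$ on $\partial\Omega$, and there is
$R>0$ such that $\Omega\cap(\Gamma+B_R)\subset O_t$.
\end{lem}

\proof We begin with a general observation. Let $G$ be a set of interior
nodes, and let $v$ satisfy $0<v\le\mu$ on $G$ and $v\le y^0$ at the outer
neighbours of $G$. Suppose that, for each $x\in G$,
\begin{equation}\label{descent}
(\Delta_hv+b_h)(x)\ge0,\qquad
v(x')\le v(x)-ah\sqrt{v(x)}\ \mbox{ for some neighbour }x',
\end{equation}
where $a,\mu>0$ do not depend on $h$. We claim that, as $h\to0$,
\begin{equation}\label{catch}
y^{\lfloor t/h\rfloor}\ge v-o(1)\ \mbox{ on }G,\qquad\mbox{provided that }
t>8d\sqrt\mu/a.
\end{equation}
Let $m_k$ be the maximum of $v$ on $G\setminus S^k$, or zero if this set is
empty. By the maximum principle, $v-y^k\le m_k$ on $G$ and its neighbours.
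If $m_{k+1}>0$ is attained at $x\in G\setminus S^{k+1}$, then $y^k(x)=0$ and
$\Delta_h(v-y^k)(x)>0$. Summing over the neighbours of $x$,
$$2d\,m_{k+1}<\sum_{x'}(v-y^k)(x')\le
(2d-1)m_k+m_{k+1}-ah\sqrt{m_{k+1}} .$$
Thus $m_k-m_{k+1}\ge ah\sqrt{m_{k+1}}/(2d)$, and $m_k$ falls from $4^{-i}\mu$
to $4^{-i-1}\mu$ within $1+2^{-i}4d\sqrt\mu/(ah)$ steps. Summation over any
fixed number of indices $i$ proves (\ref{catch}).

Assume {\bf D1}. Given $x_0\in\partial\Omega$, choose $z_0$ such that
$\overline{B_1(z_0)}\cap\Ob=\{x_0\}$, and let $0<\mu<(g-\psi)(x_0)$. Take
$$v=\mu-A\big(1-|x-z_0|^{-d}\big),$$
and let $G$ consist of the interior nodes where $v>0$. Both $\Delta v$ and
$|\nabla v|$ exceed a fixed multiple of $A$ on $\Ob$. For large $A$,
therefore, $v\le g-\psi$ on $\partial\Omega$, and (\ref{descent}) holds with
$a$ proportional to $A$. By (\ref{catch}), $\yl_t(x_0)\ge\mu$. Hence
$\yl_t\ge g-\psi>0$ on $\Gamma$, and lower semicontinuity gives the second
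assertion.

Assume {\bf D2}. The first assertion is trivial. By compactness and
symmetry, it suffices to prove the second near the corner $x=0$ and near a
point with $p=0$, $q=q_0\in(-1,1)$.

At the corner, let $m=\min\{x_1,x_2\}$, $m'=\max\{x_1,x_2\}$,
$A\ge4\Lambda$, and
$$v=m\big(\tfrac12-Am'+\tfrac12\Lambda m\big),\qquad G=\{v>0\}.$$
On $G$ we have $m'<1/A$ and $v\le1/(2A)$. Off the diagonal,
$\Delta_hv=\Lambda$. On the diagonal,
$\Delta_hv=\Lambda-(1+2\Lambda m)/h$ and $b_h=c+2/h$. So the first condition
in (\ref{descent}) holds. Raising $m'$ by $h$ lowers $v$ by $Amh$, and
lowering $m$ by $h$ lowers $v$ by at least $hv/m$. The larger of these two
amounts is at least $h\sqrt{Av}$. Thus $a=\sqrt A$, and (\ref{catch}) applies
for large $A$. It remains to note that $v>0$ in $\Omega$ near the corner.

At the other point, take
$$v=\mu-\tfrac12|p|+2\Lambda p^2-\Lambda(q-q_0)^2,\qquad
G=\{v>0,\ |p|<3\mu\}.$$
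For small $\mu$, the set $G$ stays away from $\partial\Omega$, $v\le\mu$ on
$G$, and $v<0$ for $3\mu\le|p|\le4\mu$. By (\ref{pq}),
$\Delta_hv+b_h\ge4\Lambda+c>0$. Increasing both $|p|$ and $|q-q_0|$ by $h$
lowers $v$ by at least $h/4$. Thus $a=1/(4\sqrt\mu)$, and (\ref{catch})
applies for small $\mu$.\QED

We can now show that the iteration keeps up with every admissible family
for a smaller load.

\begin{lem}\label{lower}
Let $(w_t)$ be admissible for a value $c'<c$, and let $\yl_t$ refer to $c$.
Then $\int_\Omega w_t\le\int_\Omega\yl_{t_0+t}$ for all $t,t_0>0$.
\end{lem}

\proof Put $\eta=(c-c')/4$ and $\Sigma=\Sigma_{c'}$, and let $F_t$ be the
sets associated with $(w_t)$. Near $\{b_{c'}\ge0\}$ we have $b_h>0$ for small
$h$, so the nodes there lie in $S^1$. Together with Lemma~\ref{start}, this
gives $R>0$ such that
\begin{equation}\label{near}
\Omega\cap(\Sigma+B_{4R})\subset O_{t_0}.
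\end{equation}
Let $\Phi$ be the homothety of ratio $1-\eps$ about the centre of $\Omega$,
and let $\rho=\eps/4$. The distance from $\Phi(\Ob)$ to $\partial\Omega$ is
$2\rho$. We shall prove that, for all small $\eps$,
\begin{equation}\label{cover}
\Phi(F_t)+B_\rho\subset O_{t_0+t},\qquad t\ge0.
\end{equation}
By (\ref{speed}) and (\ref{near}), this holds for $0\le t\le R$. We assume it
for some $t>0$, and deduce it on an interval $[t,t+\delta]$. Neither
$\delta$ nor the required smallness of $\eps$ will depend on $t$. Write
$w=w_t$, $\yl=\yl_{t_0+t}$ and $O=O_{t_0+t}$.

\smallskip
{\em Step 1.} There is $\omega(\eps)$, independent of $t$ and tending to zero
with $\eps$, such that
\begin{equation}\label{almost}
w(x)\le\yl(\Phi x+z)+\omega(\eps),\qquad x\in\Ob,\quad|z|<\rho.
\end{equation}
Indeed, let $\hat x$ maximize $H(x)=(w+\psi)(x)-(\yl+\psi)(\Phi x+z)$ on
$\Ob$. Suppose that $\hat x\in\Omega$ and $w(\hat x)>0$. Then
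$\Phi\hat x+z\in O$. By (\ref{super}), the subtracted function is a
supersolution near $\hat x$, with right-hand side
$(1-\eps)^2(f(\Phi x+z)+c)>f(x)+c'$. This contradicts {\bf F2}. So either
$w(\hat x)=0$, and then $H(\hat x)\le\psi(\hat x)-\psi(\Phi\hat x+z)$, or
$\hat x\in\partial\Omega$, and then
$$H(\hat x)\le g(\hat x)-(\yl_{t_0}+\psi)(\Phi\hat x+z).$$
Both bounds are at most $o(1)$ as $\eps\to0$, uniformly in $\hat x$ and $z$.
For the second one this follows from Lemma~\ref{start}, lower
semicontinuity and compactness. Uniform continuity of $\psi$ now gives
(\ref{almost}).

\smallskip
{\em Step 2.} If $z_0=\Phi x_0$, $w(x_0)>0$ and $\dist(z_0,\Sigma)>2R$, then
\begin{equation}\label{bump}
\yl(x)\ge\frac\eta{2d}\big(\rho^2-|x-z_0|^2\big),\qquad x\in B_\rho(z_0).
\end{equation}
Fix $\rho'\in(0,\rho)$, extend $w$ by zero outside $\Ob$, and define
$$v(x)=\max\{w(x'):\ |\Phi x'-x|\le\rho'\}.$$
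This function is upper semicontinuous, is supported in $O$, and satisfies
$v\le\yl+\omega(\eps)$. Suppose that $v(x)>0$ and $\dist(x,\Sigma)>R/2$. A
maximizing point $x'$ then lies outside $\Gamma$. It also lies in $\Omega$,
since $w=0$ on $\partial\Omega\setminus\Gamma$. A translate of
$w\circ\Phi^{-1}$ touches $v$ from below at $x$, whence
\begin{equation}\label{strict}
-\Delta v(x)\le(1-\eps)^{-2}b_{c'}(x')\le b_c(x)-3\eta .
\end{equation}
On the other hand, $-\Delta\yl\ge b_c$ in $O\setminus\Gamma$.

For $x_1\in\overline{B_{\rho'}(z_0)}$, consider
$v-\yl-\eta|\cdot-x_1|^2/(2d)$ on $\Ob$. At a positive maximum $\hat x$ we
would have $v(\hat x)>0$ and
$|\hat x-x_1|^2\le2d\,\omega(\eps)/\eta<R^2$. Then $\hat x\in O$ and
$\dist(\hat x,\Sigma)>R/2$, so (\ref{strict}) would contradict {\bf F2}.
Evaluating at $x_1$, we conclude that $v\le\yl$ on
$\overline{B_{\rho'}(z_0)}$.

Throughout this ball $v\ge w(x_0)>0$. By (\ref{strict}) and {\bf F2}, the
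function $v-\yl+\eta(\rho'^2-|\cdot-z_0|^2)/(2d)$ attains its maximum over
the ball on the boundary, where it is nonpositive. Letting $\rho'\to\rho$,
we obtain (\ref{bump}).

\smallskip
{\em Step 3.} Let $r=\rho\min\{1/2,\,\eta/(8dM)\}$ and $\delta=r/5$. For
$z_0$ as in Step 2, $B_\rho(z_0)$ is the union of the balls $B_r(z)$ with
$|z-z_0|\le\rho-r$. On $\overline{B_{r/2}(z)}$, (\ref{bump}) gives
$\yl\ge\eta\rho r/(4d)>Mr^2$. By Lemma~\ref{ball},
\begin{equation}\label{moved}
B_\rho(z_0)+sQ\subset O_{t_0+t+s},\qquad 0\le s\le\delta.
\end{equation}
Since the balls are open, this extends by approximation to every
$z_0\in\Phi(F_t)$ with $\dist(z_0,\Sigma)>2R$; such a point is not in
$\Phi(\Sigma)$ when $\eps$ is small.

Now let $x\in F_{t+s}$, with $s\le\delta$. By (\ref{speed}),
$\Phi x\in z_0+sQ$ for some $z_0\in\Phi(F_t)$. If $\dist(z_0,\Sigma)>2R$,
then $B_\rho(\Phi x)\subset O_{t_0+t+s}$ by (\ref{moved}). Otherwise the same
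inclusion follows from (\ref{near}). This proves (\ref{cover}).

\smallskip
Consequently, (\ref{almost}) holds for every $t>0$. Taking $z=0$ and
integrating, we get
$\int_\Omega w_t\le(1-\eps)^{-d}\int_\Omega\yl_{t_0+t}+\omega(\eps)$. Let
$\eps\to0$.\QED

In the next statement, grid functions are extended to $\Omega$ by their
value at a nearest node.

\begin{thm}\label{limit}
Assume {\bf D1} or {\bf D2}. There is an at most countable set $\mathcal X$,
empty in case {\bf D2}, with the following property. If $c\notin\mathcal X$,
then for all but countably many $t>0$
$$y^{\lfloor t/h\rfloor}\to W_t^c\qquad\mbox{as }h\to0,$$
almost everywhere and in $L^2(\Omega)$.
\end{thm}

\proof The function $J(c,t)=\int_\Omega W_t^c$ is nondecreasing in both
variables, and bounded in $t$. Let $\mathcal X$ be the set where the monotone
function $c\mapsto\int_0^\infty e^{-t}J(c,t)\,dt$ is not left continuous. For
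$c\notin\mathcal X$ we have $\sup_{c'<c}J(c',t)=J(c,t)$ for almost every $t$.
At each continuity point $t$ of $J(c,\cdot)$, Lemma~\ref{lower} therefore
gives
$$\int_\Omega\yl_t\ \ge\sup_{c'<c,\ t'<t}J(c',t')=\int_\Omega W_t^c .$$
By Lemma~\ref{upper}, $\yl_t\le\yu_t\le W_t^c$. The three functions thus
coincide almost everywhere. As the iterates are uniformly bounded, both
kinds of convergence follow.

In case {\bf D2}, with $\Phi$ as above, we have $\Phi(\Gamma)\subset\Gamma$
and $\psi\circ\Phi+\frac12=(1-\eps)(\psi+\frac12)$. Hence the family
$(1-\eps)W_t^c\circ\Phi^{-1}$, extended by zero, is admissible for the value
$c/(1-\eps)<c$. It follows that $J(c/(1-\eps),t)\ge(1-\eps)^3J(c,t)$, and
$\mathcal X$ is empty.\QED

\section{The number of iterations}\label{count}

Theorem~\ref{limit} leaves open the possibility of a long final phase, in
which a few nodes are released at each step. We rule this out under the
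condition that, for some $\theta>0$,
\begin{equation}\label{thin}
\big|\{x\in\Omega:\ |b_c(x)|<a\}\big|\le Ca^\theta,\qquad a>0.
\end{equation}
In case {\bf D2} this always holds. In case {\bf D1} it holds for almost
every $c$, with $\theta=1$, because the distribution function of
$f+\Delta\psi$ is differentiable almost everywhere. For a set $G$ of
interior nodes, let $|G|_h=h^d\,\#G$.

\begin{lem}\label{porous}
Under (\ref{thin}), there is $\gamma>0$ such that
$$\big|\{0<y_h^*<s\}\big|_h\le C(s+h)^\gamma,\qquad s>0.$$
\end{lem}

\proof We may assume that $\delta=s+h$ is small. Put $y=y_h^*$,
$a=\delta^{1/10}$ and $R=\delta^{1/5}$, and divide $\Omega$ into equal cubes
of side between $R$ and $2R$. All cubes in this proof are much larger than
$h$, so their volume is comparable to $|\cdot|_h$ of their nodes. Discard the
cubes within distance $2R$ of $\Gamma\cup\partial\Omega$, and those meeting
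$\{|b_c|<a\}$. Since $b_c$ is Lipschitz and $R=a^2$, the discarded volume is
$O(R+a^\theta)$. On the $R$-neighbourhood of each remaining cube, $b_h$ has
constant sign, and $a'\le|b_h|\le2a'$ for some $a'\ge a/2$.

If the sign is positive, then $-\Delta_hy\ge a'$ there. Comparison with a
paraboloid gives $y\ge a'R^2/(2d)>s$ on the cube.

If the sign is negative, then $0\le\Delta_hy\le2a'$ there, also at the
contact nodes. The discrete Harnack inequality \cite[Theorem 1.7.2]{La},
after subtraction of a particular solution, gives
$$\max_{B_r}y\le C_d\big(\min_{B_r}y+a'r^2\big)$$
for balls of radius $r\ge h$ whose double lies in the neighbourhood.
Consider any subcube of side $\ell\ge\delta^{2/5}$. Either $y$ vanishes on the
concentric ball of radius $\ell/8$, or Lemma~\ref{nondeg} gives a node $x$,
within $\ell/4+h$ of the centre, with $y(x)\ge a'\ell^2/(128d)$. In the latter
case the Harnack inequality yields $\gamma_1=\gamma_1(d)\in(0,1/8)$ such that
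$$y\ge\gamma_1a'\ell^2\ge\tfrac12\gamma_1\delta^{9/10}>s
\qquad\mbox{on }B_{\gamma_1\ell}(x).$$
Hence there is an integer $L=L(d)$ such that, when the subcube is divided
into $L^d$ equal cubes, one of them does not meet $\{0<y<s\}$. We remove it
and repeat the argument in the others. This can be done at least
$\frac15\log_L(1/\delta)$ times, and each time the remaining volume is
multiplied by $1-L^{-d}$.\QED

Let $K_h(\eps)$ be the first $k$ for which $\|y_h^*-y^k\|_\infty\le\eps$, so
that $K_h=K_h(0)$. The following is our main result.

\begin{thm}\label{main}
Assume {\bf D1} or {\bf D2}, and let $m>0$.
\begin{itemize}
\item[(i)] If (\ref{thin}) holds, then $\tau(c)<\infty$ and
$K_h(h^m)=O(h^{-1})$.
\item[(ii)] If, in addition, $c\notin\mathcal X$, then $hK_h(h^m)\to\tau(c)$.
In case {\bf D2} this covers every $c<0$.
\item[(iii)] For almost every $c$, the number of steps needed to reach the
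exact discrete solution satisfies
$$\lim_{h\to0}hK_h=\tau(c)<\infty.$$
\end{itemize}
\end{thm}

\proof From now on, $E_k$ and all sums over nodes carry the weight $h^d$.
Let $G_k$ be the set of interior nodes outside $S^k$ where $y_h^*>0$, and let
$\nu_k$ be the $L^2$ norm of $y_h^*$ on $G_k$. The numbers $\nu_k$ are
uniformly bounded, and both $\nu_k$ and $E_k$ are nonincreasing. Since
$\|T\|_2\le4d/h^2$, we have $E_0\le Ch^{-2}$, and Lemma~\ref{tail} gives
$jE_{k+j}\le Ch^{-1}\nu_k\sqrt{E_k}$. Thus $E_k>0$ is halved within
\begin{equation}\label{halve}
1+\frac{C\nu_k}{h\sqrt{E_k}}
\end{equation}
steps.

The error $e^k=y_h^*-y^k$ vanishes on the boundary and equals $y_h^*$ on
$G_k$. The discrete Sobolev inequality gives
$\|e^k\|_{L^{2+2/d}}\le C\sqrt{E_k}$. By Lemma~\ref{porous} and Markov's
inequality,
$$|G_k|_h\le C(s+h)^\gamma+CE_k/s^2 .$$
Choosing $s=E_k^{1/4}$ and applying H\"older's inequality, we find
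$\alpha\in(0,1)$ such that $\nu_k\le C(E_k+h)^\alpha\sqrt{E_k}$. So
(\ref{halve}) is at most
$$1+Ch^{-1}\min\big\{E_k^{-1/2},\ E_k^\alpha+h^\alpha\big\}.$$
Since $\|e^k\|_\infty^2\le Ch^{-d}E_k$, the tolerance $h^m$ is reached after
$O(\log h^{-1})$ halvings. We add their durations, using the first bound
while the energy exceeds one and the second afterwards. The geometric
series sum to give, for every $k$,
\begin{equation}\label{final}
K_h(h^m)\le k+Ch^{-1}\min\{1,E_k^\alpha\}+Ch^{\alpha-1}\log h^{-1}.
\end{equation}
With $k=0$, this is the estimate in (i).

If $hK_h(h^m)<t$ along a sequence $h\to0$, then $\yu_t\ge y^*$ by {\bf F1},
and $W_t=y^*$ by Lemma~\ref{upper}. Hence
$$\tau(c)\le\liminf_{h\to0}hK_h(h^m),$$
which completes (i) and proves half of (ii).

For the other half, take $t>\tau(c)$ at which Theorem~\ref{limit} applies.
Then $W_t=y^*$ almost everywhere, so $\nu=\nu_{\lfloor t/h\rfloor}$ tends to
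zero with $h$. By (\ref{halve}), the energy falls below $\nu+h$ after at most
$C\sqrt\nu/h+C\log h^{-1}$ further steps. Applying (\ref{final}) from that
step on, we get $\limsup hK_h(h^m)\le t$. Let $t\downarrow\tau(c)$.

To prove (iii), fix $h$ and an interior node $x$. The function $y_h^*$ is
nondecreasing in $c$, and
$$2d\,y_h^*(x)\ge\sum_{x'}y_h^*(x')+h^2b_h(x),$$
where the (unweighted) sum runs over the neighbours, with equality if
$y_h^*(x)>0$. Once $y_h^*(x)$ is positive, it therefore grows in $c$ at rate
at least $h^2/(2d)$. The set of $c$ for which $0<y_h^*(x)\le h^{d+4}$ thus
has measure at most $2d\,h^{d+2}$. Its union over all nodes has measure at
most $2d/(N+1)^2$, which is summable in $N$.

By the Borel--Cantelli lemma, for almost every $c$ and all large $N$, every
positive interior value of $y_h^*$ exceeds $h^{d+4}$. Then
$\|e^k\|_\infty\le h^{d+4}$ forces $G_k=\emptyset$, and so $E_k=0$ by the
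identity at the start of the proof of Lemma~\ref{tail}. Thus
$K_h=K_h(h^{d+4})$, and (iii) follows from (ii).\QED

\begin{rem}
The tests in \cite{PH} start from the unconstrained solution, that is, from
$P^0=I$. Under {\bf D1}, Theorems~\ref{limit} and \ref{main} hold for this
start too, provided that $\Sigma_c$ is enlarged by $\{u_c^0\ge\psi\}$, where
$-\Delta u_c^0=f+c$ and $u_c^0=g$ on $\partial\Omega$. Indeed, the next
iterate is nonnegative by the maximum principle, and Lemma~\ref{basic}
applies from then on. The limit points of the first sets $S^k$ lie in the
enlarged $\Sigma_c$, and (\ref{near}) persists because $u_c^0>\psi$ on
$\{u_{c'}^0\ge\psi\}$. The rest of the proofs is unchanged. For
non-exceptional loads, this accounts for the doubling of the count under
refinement in our finite difference setting.
\end{rem}

\section{The elastic-plastic torsion problem}\label{torsion}

For the torsion problem, the lower bound (\ref{taulow}) is attained, and its
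behaviour for large loads can be computed. Put
$$\gamma_0=1+\frac2\pi\log(1+\sqrt2)=1.5611\dots.$$

\begin{thm}\label{tors}
In case {\bf D2}, for every $c<0$,
$$\tau(c)=\max_{x\in\supp y^*}\dist_1(x,\Gamma)\le\frac{\gamma_0}{|c|}.$$
Moreover, $|c|\,\tau(c)\to\gamma_0$ as $c\to-\infty$.
\end{thm}

\proof In the coordinates (\ref{pq}) we have $\Omega=\{|p|+|q|<1\}$. The
$\ell^1$ distance becomes the maximum distance, and
$\dist_1(\cdot,\Gamma)=\min\{|p|,|q|\}$. Let $\ell$ be the maximum of this
quantity on $\supp y^*$. By (\ref{taulow}), $\tau(c)\ge\ell$.

Extend $u$ by $\psi$ outside $\Omega$. Then $u$ is even in $p$ and in $q$,
and $u\le0$ in $\Omega$. It is also nondecreasing in $|p|$. Indeed, on
$\Omega\cap\{p>\lambda\}$, $\lambda\ge0$, the function $u(2\lambda-p,q)$
solves an obstacle problem whose obstacle and boundary values do not exceed
those of $u$, so it lies below $u$. The same holds for $|q|$. For
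$\sigma\ge0$, define $w^\sigma(p,q)=y^*(|p|+\sigma,|q|+\sigma)$. Then
$$w^\sigma+\psi=\max_{\pm,\pm}\,u(p\pm\sigma,q\pm\sigma)-\sigma .$$
Where $w^\sigma>0$, the maximum is attained by a translate of $u$ evaluated
outside the coincidence set. Hence $w^\sigma$ is a subsolution.

Let $\sigma_t=\max\{\ell-t,0\}$ and $w_t=w^{\sigma_t}$. To check
(\ref{speed}), take $p,q\ge0$ with $w_t(p,q)>0$, and put
$\delta=\sigma_s-\sigma_t\le t-s$. If $\min\{p,q\}\le\delta$, as is always
the case for $s=0$, the point is within distance $\delta$ of $\Gamma$.
Otherwise $w_s(p-\delta,q-\delta)>0$. So $(w_t)$ is admissible. Since
$w_\ell=y^*$, we conclude that $\tau(c)=\ell$.

Now set $X=|c|p$, $Y=|c|q$ and $V_c=2|c|y^*$. The function
$U=V_c+|X|+|Y|$ solves
\begin{equation}\label{cross}
\min\{1-\Delta U,\ U-|X|-|Y|\}=0
\end{equation}
in $\Omega_c=\{|X|+|Y|<|c|\}$, where $\Delta$ now acts on $(X,Y)$, and
$V_c=0$ on $\partial\Omega_c$. Moreover, $|c|\tau(c)$ is the maximum of
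$\min\{|X|,|Y|\}$ on $\supp V_c$.

We solve (\ref{cross}) in the whole plane by the classical hodograph method.
On the quarter disc $|\zeta|<1$, $0<\arg\zeta<\pi/2$, let
\begin{align*}
Z=X+iY&=\tfrac4\pi(\operatorname{artanh}\zeta+\arctan\zeta),\\
F&=\tfrac4\pi(\operatorname{artanh}\zeta-\arctan\zeta)+2-2i .
\end{align*}
The derivative $dZ/d\zeta=8/(\pi(1-\zeta^4))$ has positive real part, so $Z$
is univalent. It maps the two radii onto the positive semiaxes, and the arc
$\zeta=e^{i\vartheta}$ onto the curve
\begin{equation}\label{curve}
X=1+\frac2\pi\log\cot\frac\vartheta2,\qquad
Y=1+\frac2\pi\log\cot\Big(\frac\pi4-\frac\vartheta2\Big).
\end{equation}
In the region $D$ between the semiaxes and this curve, $F$ is a holomorphic
function of $Z$, with $dF/dZ=\zeta^2$. Direct substitution shows that
$F=\overline Z$ on the curve, $\operatorname{Im}F=-2$ on $Y=0$, and
$\operatorname{Re}F=2$ on $X=0$.

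Define $V$ in $D$ by $V_X-iV_Y=(\overline Z-F)/2$. Then $\Delta V=1$, and
$\nabla V=0$ on the curve. We normalize $V=0$ there and extend it by zero to
the rest of the quadrant. In $D$ its Hessian has the eigenvalues
$(1\pm|\zeta|^2)/2\in(0,1)$. Hence $V$ is convex in the quadrant and positive
in $D$. It is bounded, because $D$ lies within a bounded distance of the
curve. Extend $V$ evenly in $X$ and $Y$. Its inner normal derivative on the
semiaxes is $-1$, so $V+|X|+|Y|$ is of class $C^{1,1}$ and solves
(\ref{cross}) in $\RR^2$.

By comparison, $V_c\le V$. The difference $V-V_c$ is subharmonic in
$\Omega_c$, since $V>0$ wherever the difference is positive. It is uniformly
bounded, and it vanishes on $\partial\Omega_c$ except within a fixed distance
of the four vertices. The harmonic measure of that part of the boundary,
seen from a fixed point, tends to zero as $c\to-\infty$. Thus $V_c\to V$
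pointwise.

Finally, along (\ref{curve}) $X$ decreases and $Y$ increases. The maximum of
$\min\{|X|,|Y|\}$ on $\supp V$ is therefore attained at $\vartheta=\pi/4$,
and it equals $\gamma_0$ because $\cot(\pi/8)=1+\sqrt2$. The inequality
$V_c\le V$ and the convergence $V_c\to V$ give the two remaining
assertions.\QED

Theorems~\ref{main} and \ref{tors} suggest the approximation
$K_h\approx\gamma_0(N+1)/|c|$, which contains no fitted parameter. In
Table~\ref{tab} it is compared with the counts published in
\cite[Table 2]{BS}. The theorems concern limits only, yet on these coarse
grids the discrepancy is already at most about two steps.

\begin{table}[ht]
\caption{\label{tab} Torsion problem: the iteration counts reported in
\cite{BS} and, in parentheses, the values of $\gamma_0(N+1)/|c|$.}
\centerline{\begin{tabular}{||c||r|r|r|r||}
\hline\hline
$N$ & 25 & 50 & 75 & 100\\ \hline\hline
$c=-5$  & 9 (8.1) & 17 (15.9) & 25 (23.7) & 32 (31.5)\\
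$c=-10$ & 5 (4.1) & 10 (8.0)  & 13 (11.9) & 16 (15.8)\\
$c=-15$ & 4 (2.7) & 7 (5.3)   & 9 (7.9)   & 11 (10.5)\\
$c=-20$ & 4 (2.0) & 5 (4.0)   & 7 (5.9)   & 9 (7.9)\\
\hline\hline
\end{tabular}}
\end{table}

\section{Conclusions}\label{fine}

Under {\bf D1} or {\bf D2}, and for almost every constant added to the load,
the Newton-type iteration ends after $(\tau(c)+o(1))\,n^{1/d}$ steps. The
constant $\tau(c)$ is the duration of a free boundary flow defined without
reference to the stepsize, and no regularity of any free boundary is
assumed. For arbitrary symmetric nonsingular $M$-matrices, the worst case in
the energy norm is exactly that of the conjugate gradient method.

We do not know whether the set $\mathcal X$ is always empty in case
{\bf D1}, nor whether part (iii) of Theorem~\ref{main} holds for every load
covered by part (ii). Our limit theorems also leave out Neumann boundary
conditions and obstacles with concave ridges, such as the tent-shaped one
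tested in \cite{BS}.

\begin{thebibliography}{99}

\bibitem{BaSo} G.\,Barles, P.E.\,Souganidis. Convergence of approximation
schemes for fully nonlinear second order equations. {\em Asymptotic Anal.}
4 (1991) 271--283.

\bibitem{BMZ} O.\,Bokanowski, S.\,Maroso, H.\,Zidani. Some convergence
results for Howard's algorithm. {\em SIAM J. Numer. Anal.} 47 (2009)
3001--3026.

\bibitem{BC} L.\,Brugnano, V.\,Casulli. Iterative solution of piecewise
linear systems. {\em SIAM J. Sci. Comput.} 30 (2008) 463--472.

\bibitem{BS} L.\,Brugnano, A.\,Sestini. Iterative solution of piecewise
linear systems for the numerical solution of obstacle problems.
arXiv:0912.3222 (2009).

\bibitem{Ca87} L.A.\,Caffarelli. A Harnack inequality approach to the
regularity of free boundaries. Part I. {\em Rev. Mat. Iberoamericana} 3
(1987) 139--162.

\bibitem{Ca98} L.A.\,Caffarelli. The obstacle problem revisited.
{\em J. Fourier Anal. Appl.} 4 (1998) 383--402.

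\bibitem{Ch} R.\,Chandrasekaran. A special case of the complementary pivot
problem. {\em Opsearch} 7 (1970) 263--268.

\bibitem{CIL} M.G.\,Crandall, H.\,Ishii, P.-L.\,Lions. User's guide to
viscosity solutions of second order partial differential equations.
{\em Bull. Amer. Math. Soc.} 27 (1992) 1--67.

\bibitem{CWY} G.\,Cui, Z.\,Wei, M.\,Yang. Revisiting local push: faster
algorithms and optimal query complexity for PageRank and effective
resistance. arXiv:2609.12076 (2026).

\bibitem{Gr} A.\,Greenbaum. Comparison of splittings used with the conjugate
gradient algorithm. {\em Numer. Math.} 33 (1979) 181--193.

\bibitem{HIK} M.\,Hinterm\"uller, K.\,Ito, K.\,Kunisch. The primal-dual
active set strategy as a semismooth Newton method. {\em SIAM J. Optim.} 13
(2003) 865--888.

\bibitem{Kim} I.C.\,Kim. Uniqueness and existence results on the Hele-Shaw
and the Stefan problems. {\em Arch. Ration. Mech. Anal.} 168 (2003)
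299--328.

\bibitem{La} G.F.\,Lawler. {\em Intersections of Random Walks}.
Birkh\"auser, Boston, 1991.

\bibitem{PH} I.P.A.\,Papadopoulos, M.\,Hinterm\"uller. Mesh-dependent
iteration count growth in primal-dual active set strategies.
arXiv:2607.26622 (2026).

\bibitem{Zh} B.\,Zhou. Accelerated local algorithms for personalized and
regularized PageRank. arXiv:2609.14918 (2026).

\end{thebibliography}
\end{document}
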